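# A Deterministic Auction Approach to HetNets with Private Channel Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users and relay nodes in a cell compete for resource blocks whose quality only the receiver knows. Zhang, Li and Wu proposed an auction for this setting that trusts the channel reports and has no welfare guarantee. We design a deterministic polynomial-time auction in which truthfully reporting both the price and the entire channel quality vector is a dominant strategy. We assume that demands are public and at most a third of the $N$ blocks, that the base station may pad a block with empty bits, and that nonzero rates differ by a factor of at most $R$.

For fixed $h$, if every sub-band contains at least $2h+1$ blocks, the welfare is within a factor $O(R\log^{(h)}N)$ of optimal, where $\log^{(h)}$ is the $h$-fold logarithm. With at least $2\log^*N$ blocks per sub-band, the factor is $O(R(\log^*N)^4)$. The auction slightly reduces the payload at low prices, which confines each bidder to a few price levels that can be served from different blocks.

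## I. Introduction

Heterogeneous networks (HetNets) extend cellular coverage through relay nodes (RNs). An in-band RN takes its backhaul from the same resource blocks (RBs) that serve ordinary user equipments (UEs), and needs further RBs to reach its own users. To divide the spectrum well, the base station must learn how much each receiver values data and which sub-bands it can decode. Both facts come from the receiver.

Zhang, Li and Wu [1] formulated this task as an auction. In their *extended HetNet model*, a bid contains a price per unit of data, a demand for an exact number of RBs, and a channel quality indicator (CQI) for each sub-band. Maximizing welfare is NP-hard, so the Vickrey–Clarke–Groves (VCG) auction is intractable. They propose a deterministic greedy auction, assume that CQIs are honest, and evaluate welfare by simulation.

We ask whether a deterministic auction can guarantee good welfare without trusting the CQIs. The difficulty is a circular dependence. A high-value bidder can imitate a low-value bidder, so a truthful auction must offer it whatever is available cheaply. What is available cheaply depends on which other bidders are admitted. Their admission depends in turn on what the first bidder takes.

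We break this dependence by making an RB carry slightly less data at a lower price. A bidder then prefers to move up from any price far below its value. Doing this at every price level would waste too much capacity, so we arrange the levels in $h$ ranks with exponentially growing spacings. Only a constant factor of payload is lost, and each bidder needs at most $2h$ levels, determined by its own value. These levels use different RBs of each sub-band, so the bidder's activity at one of them need not affect what it is offered at another.

The resulting auction is deterministic, individually rational, polynomial-time, and truthful in both price and CQIs. Let $N$ be the number of RBs and $R$ the ratio between the highest and lowest nonzero rates. With public demands and padding allowed, its welfare is at least the optimum divided by the following factor.

| RBs per sub-band, at least | Largest demand | Factor |
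|---|---|---|
| $2$ | $N/(K\log\log N)$, for an absolute constant $K$ | $O(R\log N)$ |
| $3$ | $N/3$ | $O(R\log N)$ |
| $5$ | $N/3$ | $O(R\log\log N)$ |
| $2h+1$, for fixed $h$ | $N/3$ | $O(R\log^{(h)}N)$ |
| $2\log^*N$ | $N/3$ | $O(R(\log^*N)^4)$ |

The numbers of bidders and sub-bands and the range of prices are unrestricted. A single bidder may hold most of the welfare or want entire sub-bands. To our knowledge, no sublogarithmic factor has been published for a deterministic truthful polynomial-time auction in this model, even for $R=1$.

Sec. II reviews background and related work, and Sec. III states the model. Sec. IV designs an auction for a simplified market, and Sec. V derives the HetNet auction from it. Sec. VI concludes.

## II. Background & Related Work

### A. Background on LTE Scheduling

**Sub-bands.** One CQI describes a whole sub-band, which typically has two or more RBs [1]. If an auction covers several subframes under one report, the sub-band contains correspondingly more interchangeable RBs.

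**Rates and padding.** CQI 0 marks an unusable sub-band. The other fifteen values select rates from a fixed table, for which $R<37$ [14]. A transmission above the supported rate fails. The base station can also send less data than an RB holds by padding it.

### B. Related Work

Without relays and incentives, winner determination is a case of the seminar assignment problem of Krumke and Thielen [2]. Bar-Noy and Rabanca [3] obtain a $1-1/e$ fraction of its optimum. They show that this is best possible even for 0/1 profits, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

The auction in [1] charges the critical price for winning. This does not ensure truthfulness when winners receive different throughputs. Take $N=16$ and two UEs that each demand two RBs and can use only the same two-RB sub-band. Both win at every bid and pay zero, so the UE with the lower value gains by outbidding the other.

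The closest deterministic result is due to Bartal, Gonen and Nisan [4]. For $M$ goods with $B\ge3$ copies, and general bidders who want at most one copy of each good, they obtain factor $O(BM^{1/(B-2)})$. This bound is at best logarithmic. Krysta, Telelis and Ventre [5] treat a constant number of distinct goods. For subadditive bidders and unit supply, Qiu and Weinberg [6] obtain $O(\sqrt{M/\log M})$ with polynomial communication. Our valuations have more structure than general ones, but exact demands violate subadditivity.

Randomized mechanisms include the framework of Lavi and Swamy [7], the spectrum auctions of Hoefer and Kesselheim [8], and the $O(\log\log M)$ approximation for XOS bidders of Rubinstein and Singla [9]. Other work weakens the incentive requirement. Babaioff, Lavi and Pavlov [10] use undominated strategies for bidders with one value and several private bundles. Eliaz and Gonen [11] obtain a relaxed form of truthfulness using phantom bids, which block others without winning. Our unused claims play a similar role.

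We borrow three standard ideas. Each bidder faces a menu computed without its bid, as in [4]. Lower quality at lower prices separates buyers, as in Mussa and Rosen [12]. Admission thresholds grow with the value already accepted, as in online submodular maximization with preemption [13]. The new ingredient is the hierarchy of price levels that makes the separately computed menus jointly feasible.

## III. System Model

### A. Extended HetNet Model

The $N$ RBs are partitioned into sub-bands, and sub-band $s$ has $B_s\ge B$ RBs. Bidder $i$ has a public demand $r_i$, and it is public whether $i$ is an RN. Its private type consists of a value $v_i\ge0$ per unit of data and a supported rate $\rho_{is}$ for each sub-band. Rates come from a public finite table contained in $\{0\}\cup[1,R]$.

Let $s(b)$ be the sub-band of RB $b$. The winner determination problem of [1] is

$$\text{maximize}\quad \sum_{i,b}v_i\,\rho_{i,s(b)}\,a_{ib}\tag{1}$$

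subject to

$$\sum_b a_{ib}=r_ix_i,\qquad \sum_i a_{ib}\le1,\qquad \sum_i r_ix_i+\max_{i\text{ an RN}}r_ix_i\le N,\qquad a_{ib},x_i\in\{0,1\}.$$

The maximum accounts for the RBs reserved for transmission inside the relay cells. Let OPT be the optimum of (1).

For each assigned RB, the auction chooses a rate $\mu$ from the table and a *quality* $g\in[0,1]$. The RB carries $g\mu$ units of data, and the rest is padding. It is worth $v_ig\mu$ to bidder $i$ if $\mu$ is at most the true supported rate, and zero otherwise. Padding is our addition to the allocations of [1]. It does not change OPT.

Utility is value minus payment. An auction is *truthful* if the true type maximizes each bidder's utility for all reports of the others. It is *individually rational* if truthful utility is nonnegative.

Logarithms are binary, and $\log^*N$ is the least $j$ with $\log^{(j)}N\le1$. Throughout, $N\ge16$ and $h\ge1$ is an integer with $\log^{(h+1)}N\ge2$.

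### B. The Ticket Model

We first study a market with a single nonzero rate. A *ticket* represents a group of RBs from one sub-band. There is an ordered set $E$ of tickets, and each ticket has one copy in each of $P=2h$ *pools*.

Bidder $i\in\{1,\dots,n\}$ has a private value $w_i$ and a private usable set $A_i\subseteq E$. It also has a public integer cap $k_i\ge1$ and a public size $\sigma_i$. It may receive copies of at most $k_i$ distinct tickets, one copy of each. A copy of ticket $e$ at quality $g$ is worth $gw_i$ if $e\in A_i$, and zero otherwise.

An outcome is *feasible* if no copy is assigned twice and the bidders who receive anything have total size at most $1/3$. Bidders reporting $w_i=0$ or $A_i=\emptyset$ are discarded and pay nothing. The benchmark is the optimum $Z$ of the linear program

$$\text{maximize}\quad\sum_i\sum_{e\in A_i}w_iy_{ie}\tag{2}$$

subject to

$$0\le y_{ie}\le x_i\le1,\qquad \sum_{e\in A_i}y_{ie}\le k_ix_i,\qquad \sum_{i:\,e\in A_i}y_{ie}\le1,\qquad \sum_i\sigma_ix_i\le1.$$

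Let $Z_i$ be the optimum without bidder $i$. Then $w_j\le Z_i\le Z$ for every $j\ne i$. At most one bidder contributes more than half of a given optimal solution, so

$$Z_i\ge Z/2\quad\text{for all but at most one bidder }i.\tag{3}$$

## IV. Auction Design for the Ticket Model

### A. Price Levels

For $1\le j\le h$, put $\lambda_j=\log^{(h+2-j)}N$. Thus $\lambda_1\ge2$, $\lambda_{j+1}=2^{\lambda_j}\ge2\lambda_j$, and $\lambda_h=\log\log N$. Let $d_1=\lceil\lambda_1\rceil$, and let $d_{j+1}$ be the least multiple of $d_j$ that is at least $\lambda_{j+1}$. Induction gives $\lambda_j\le d_j<2\lambda_j$. Put $\Lambda=2^{d_1}$, so that $4\le\Lambda\le2\log^{(h)}N$.

Let $D$ be the least positive integer satisfying

$$D\ge3P\bigl(5+\log(8PQ)\bigr),\qquad\text{where }Q=2\Lambda+D+1,\tag{4}$$

and put $\varepsilon=D/(8PQ)$. Then

$$D=O(P\log(P\Lambda)),\qquad Q=O(\Lambda+P\log P),\qquad 1<1/\varepsilon\le8P\Lambda.$$

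All results on the ticket model assume

$$k_i/N\le\sigma_i\le1/(4D)\quad\text{for every }i.\tag{5}$$

A *level* is an integer multiple $t$ of $d_1$, possibly negative. It represents the unit price $2^t$. Its *rank* is the largest $j\le h$ such that $d_j$ divides $t$. For this $j$, write

$$d(t)=d_j,\qquad t^+=t+d(t),\qquad u(t)=t+2d(t).$$

The *chain* of $t$ is $t,t^+,t^{++},\dots$. Neither the rank nor $u$ decreases along a chain.

Level $t$ is *live* for bidder $i$ if $t\le\log w_i<u(t)$. The highest level $\ell_i\le\log w_i$ is always live.

We assign level $t$ to the pool labelled by its rank and the parity of $t/d(t)$. Two levels $t<t'$ in one pool satisfy $t'\ge u(t)$. Hence each bidder has at most one live level per pool.

### B. Claims

Bidder $i$ makes a tentative *claim* $C_i(t)\subseteq E$ at each live level. The *weight* of this claim is $w_i|C_i(t)|$, and its size is $\sigma_i$. Claims at other levels are empty.

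A pair $(j,t')$ *blocks* $(i,t)$ if either

- $j<i$ and $t'$ belongs to the chain of $t$, or
- $t'\ge u(t)$.

Define the free tickets and the blocking weight by

$$F_i(t)=E\setminus\bigcup_{(j,t')\text{ blocks }(i,t)}C_j(t'),\qquad X_i(t)=\sum_j\ \max_{t':\,(j,t')\text{ blocks }(i,t)}w_j|C_j(t')|.$$

**Algorithm 1: Claim Rules**

1. Set all claims to $\emptyset$.
2. Process the pairs $(i,t)$ with $t$ live for $i$, by decreasing $t$ and then increasing $i$:
   - Let $q=\min\{k_i,|A_i\cap F_i(t)|\}$.
   - If $w_iq\ge D\sigma_iX_i(t)$, let $C_i(t)$ be the first $q$ tickets of $A_i\cap F_i(t)$.

Every blocker of a pair precedes it in this order, so the algorithm is well defined. For every level $t$, let $\bar F_i(t)$ and $\bar X_i(t)$ be the quantities above, computed from the run in which bidder $i$ is absent and the other indices are unchanged.

**Lemma 1.**

(a) $\bar F_i(t)\subseteq\bar F_i(t^+)$ and $\bar X_i(t)\ge\bar X_i(t^+)$.

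(b) If $t$ is live for $i$, then $F_i(t)=\bar F_i(t)$ and $X_i(t)=\bar X_i(t)$.

(c) Within a pool, each processed pair blocks all later ones.

*Proof:* The chain of $t^+$ is contained in that of $t$, and $u(t^+)\ge u(t)$. So every blocker of $(i,t^+)$ also blocks $(i,t)$, which gives (a). For (c), an earlier pair in the pool of $(i,t)$ has either the same level and a smaller index, or a level of at least $u(t)$.

For (b), let $\Gamma$ consist of the pairs $(j,t')$ of two kinds: those with $j<i$ and $u(t')>\log w_i$, and those with $t'>\log w_i$. We have $u(t)>\log w_i$, and $u$ does not decrease along chains. Therefore every blocker of $(i,t)$, or of a pair of the first kind, lies in $\Gamma$. Every blocker of a pair of the second kind is again of the second kind.

None of bidder $i$'s pairs in $\Gamma$ is live. Induction on the processing order now shows that every pair in $\Gamma$ has the same claim in both runs. ∎

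### C. Payment Rules

If no other bidder is present, bidder $i$ may take any $k_i$ or fewer tickets at quality 1 for free. This is feasible and gives welfare $Z$. In the rest of this section and in the appendices, assume that at least two bidders are present, so that every $Z_i$ is positive.

Let $T_i$ be the least multiple of $d_h$ with $2^{T_i}>Z_i$. The *unit price* and *minimum charge* at level $t$ are

$$p_i(t)=\max\bigl\{\varepsilon Z_i/N,\ \min\{2^t,2^{T_i}\}\bigr\},\qquad \tau_i(t)=\sigma_i\max\{D\bar X_i(t),\ \varepsilon Z_i\}.$$

Call $t$ *steep* if $p_i(t)<p_i(t^+)$. The quality at level $t$ is the finite product

$$g_i(t)=\prod_{t'\text{ steep, in the chain of }t}\bigl(1-2^{-d(t')}\bigr).$$

An *order* is a family of disjoint sets $S_t\subseteq\bar F_i(t)$, indexed by levels, with $\sum_t|S_t|\le k_i$. The tickets in $S_t$ are delivered at quality $g_i(t)$. An empty part is free, and a nonempty part costs

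$$g_i(t)\max\{\tau_i(t),\ p_i(t)|S_t|\}.$$

Bidder $i$'s *menu* consists of all orders, over all levels. It does not depend on $i$'s report. An order is *covered* if $S_t\subseteq C_i(t)$ for every $t$. By Lemma 1(b), $C_i(t)\subseteq\bar F_i(t)$, so any disjoint subsets of the claims that respect the cap form a covered order.

**Algorithm 2: The Ticket Auction**

1. Run Algorithm 1 and compute every bidder's menu.
2. For each bidder, choose a covered order of maximum reported utility. Among these, choose one with the most tickets.
3. Deliver each part $S_t$ from the pool of level $t$, and charge the menu price.

The next lemma shows that padding loses only a constant factor.

**Lemma 2.** $g_i(t)\ge2^{-7}$ for all $i$ and $t$.

*Proof:* We bound the sum of $2^{-d(t')}$ over the steep levels of a chain.

For $j<h$, a chain has at most $d_{j+1}/d_j-1<\lambda_{j+1}/d_j$ levels of rank $j$. Each contributes $2^{-d_j}\le1/\lambda_{j+1}$. Together they contribute at most $1/d_j\le2^{-j}$.

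A steep level $t'$ of rank $h$ satisfies $2^{t'}\le Z_i$ and $2^{t'+d_h}>\varepsilon Z_i/N$. There are at most $\log(N/\varepsilon)/d_h+2$ such levels, and each contributes at most $1/\log N$. Since $1/\varepsilon\le32\log^2N\le N^3$ and $d_h\ge2$, they contribute at most $2.5$.

The whole sum is at most $3.5$. The lemma follows from $1-z\ge4^{-z}$ for $0\le z\le1/2$. ∎

The central fact is that restricting a bidder to covered orders costs it nothing.

**Lemma 3.** Some covered order maximizes the bidder's reported utility over its entire menu.

*Proof:* Drop the index $i$ from $w,p,\tau,g$ and $T$. The utility of $q\ge1$ usable tickets at level $t$ is

$$\phi_t(q)=g(t)\bigl(qw-\max\{\tau(t),qp(t)\}\bigr),$$

and $\phi_t(0)=0$. We have

$$\phi_t(q+q')\ge\phi_t(q)+\phi_t(q'),\tag{6}$$

so merging parts at one level never reduces utility.

Take any order. Delete its unusable tickets, and then delete its parts of negative utility. We transform what remains into a covered order without reducing utility.

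*Levels that are too high.* Suppose a part lies at $t>\log w$. Its utility is nonnegative, so $p(t)\le w<2^t$. This forces $2^T\le w$, and hence $T\le\ell_i<t$. Every other bidder has value at most $Z_i<2^T$, so none claims at a level of $T$ or above. All these levels therefore offer the whole of $E$ on identical terms. Move the part to $\ell_i$.

*Levels that are too low.* Suppose a part with $q$ tickets lies at a level with $u(t)\le\log w$. Move it to $t^+$. By Lemma 1(a), its tickets are available there and $\tau(t^+)\le\tau(t)$.

If $t$ is not steep, the unit price and quality are unchanged, so $\phi_{t^+}(q)\ge\phi_t(q)$. If $t$ is steep, put $\eta=2^{-d(t)}$. Then $g(t)=(1-\eta)g(t^+)$ and $p(t^+)\le2^{t^+}\le\eta w$. Write $\beta=\phi_t(q)/g(t)\in[0,qw]$. We obtain

$$\phi_{t^+}(q)\ge g(t^+)\min\{\beta,(1-\eta)qw\}\ge g(t^+)(1-\eta)\beta=\phi_t(q).$$

Each such move raises a part to a level that is still at most $\log w$. After finitely many moves, every nonempty part is at a live level and has nonnegative utility.

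*Live levels.* For a nonempty part $S_t$, Lemma 1(b) gives

$$S_t\subseteq A_i\cap F_i(t),\qquad w|S_t|\ge\tau(t)\ge D\sigma_iX_i(t).$$

Thus $(i,t)$ passed the test in Algorithm 1. If $C_i(t)=A_i\cap F_i(t)$, the part is already covered. Otherwise $|C_i(t)|=k_i$. The other parts contain at most $k_i-|S_t|$ tickets, so we can replace $S_t$ by equally many tickets of $C_i(t)$ that they do not use. Doing this one level at a time gives a covered order. ∎

**Theorem 1.** Algorithm 2 is deterministic, truthful and individually rational. It charges nonnegative payments and runs in polynomial time.

*Proof:* Whatever a bidder reports, it receives an order from the same menu. By Lemma 3, the true report obtains a best order. The empty order is always available, and all prices are nonnegative.

There are at most $nP$ live pairs. The terms at all live levels can be computed from $n+1$ runs of Algorithm 1 and $n$ linear programs.

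To choose an order, enumerate the subsets $L$ of the bidder's live levels and the total number $q\le\min\{k_i,|E|\}$ of tickets. There are at most $4^h\le(\log\log N)^2$ subsets. For each choice, maximize

$$\sum_{t\in L}g_i(t)\bigl(w_i|S_t|-\max\{\tau_i(t),p_i(t)|S_t|\}\bigr)$$

over disjoint sets $S_t\subseteq C_i(t)$ with $q$ tickets in total. Each summand is concave in $|S_t|$, so this is a minimum-cost flow problem with convex arc costs. The objective never exceeds the order's utility, and equals it when $L$ is exactly the set of levels used. The best solution, with ties broken toward larger $q$, therefore implements step 2. ∎

The following theorems give feasibility and the welfare guarantee. They are proved in Appendices A and B.

**Theorem 2.** Under (5), the outcome of Algorithm 2 is feasible.

**Theorem 3.** Under (5) and truthful bidding, Algorithm 2 obtains welfare at least $Z/(2^{13}PQ)$.

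## V. A Truthful Auction for the Extended HetNet

Fix an integer $c\ge1$. Partition the nonzero rates into at most $c$ classes, so that rates within a class differ by a factor of at most $R^{1/c}$. Let $\mu_a$ be the lowest rate in class $a$. The choice $c=1$ suffices for the table in Sec. I.

Call bidder $i$ *small* if $r_i\le N/(4cD)$, and *large* otherwise. Put $\omega=Pc+1$ if there is a large bidder, and $\omega=Pc$ otherwise. These choices use only public information.

**Algorithm 3: The HetNet Auction**

1. Form $\lfloor B_s/\omega\rfloor$ disjoint tickets of $\omega$ RBs in each sub-band $s$. Dedicate $P$ RBs of each ticket to each rate class. If there are large bidders, put the last RB of each ticket in an extra pool.
2. For each class $a$, run Algorithm 2 on the small bidders. Bidder $i$ has value $v_i\mu_a$, cap $\lfloor r_i/c\rfloor$ and size $cr_i/N$. Its usable tickets are those with reported rate at least $\mu_a$. Transmit at rate $\mu_a$ with the qualities chosen by Algorithm 2.
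3. Score each large bidder by the reported value of its best set of at most $r_i$ RBs in the extra pool. The highest scorer, with ties broken by index, receives that set at its reported rates and quality 1. It pays the second-highest score, or zero if there is none.
4. Give each bidder that has received an RB enough unused RBs, at quality 0, to reach exactly $r_i$. Reserve the RBs required by the winning RNs.

**Theorem 4.** Let $h,c\ge1$ with $\log^{(h+1)}N\ge2$. In the model of Sec. III-A, suppose that $c\le r_i\le N/3$ for all $i$ and $B\ge2hc+1$. Then Algorithm 3 is a feasible, deterministic, individually rational, polynomial-time auction that is truthful in prices and CQIs. Its welfare is at least $\mathrm{OPT}/\alpha$, where

$$\alpha=O\Bigl(c^2R^{1/c}\,h^2\bigl(\log^{(h)}N+h\log(2h)\bigr)\Bigr)$$

with an absolute implied constant. If every $r_i\le N/(4cD)$, then $B\ge2hc$ suffices.

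*Proof:* Each ticket market satisfies (5), and the running time follows from Theorem 1.

*Feasibility.* The markets use disjoint RBs, and a small bidder receives at most $c\lfloor r_i/c\rfloor\le r_i$ of them. By Theorem 2, the winners in one market demand at most $N/(3c)$ RBs. All small winners together therefore demand at most $N/3$. The large winner and the relay reservation each need at most $N/3$, so step 4 can be carried out.

*Incentives.* Under any report, a small bidder's utility is the sum of its utilities in the ticket markets, evaluated at its true value and true usable sets. By Theorem 1, the true report maximizes every summand and makes each nonnegative.

A large bidder that wins receives value at most its true score, with equality under the true report. The score it must beat and the price it pays are both the highest competing score. The usual second-price argument applies.

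*Welfare of small bidders.* Fix an optimal solution of (1) and a class $a$. If $\rho_{is}$ is in class $a$, let $n_{is}$ be the number of RBs that small bidder $i$ receives in sub-band $s$. Otherwise let $n_{is}=0$. Write $\mathrm{OPT}_a=\sum_{i,s}v_i\rho_{is}n_{is}$.

In (2), set $x_i=1/c$ for the small winners of this solution and $x_i=0$ for the others. Set $y_{ie}=n_{is}/(cB_s)$ for each ticket $e$ of sub-band $s$. Then $y_{ie}\le x_i$, $\sum_iy_{ie}\le1$ and $\sum_i\sigma_ix_i\le1$. Since $\omega\ge2c$ and $r_i\ge c$,

$$\sum_ey_{ie}\le x_ir_i/\omega\le x_i\lfloor r_i/c\rfloor.$$

This solution is therefore feasible. Sub-band $s$ has at least $B_s/(2\omega)$ tickets, so its value is at least $\mathrm{OPT}_a/(2\omega cR^{1/c})$.

Apply Theorem 3 and sum over the classes. The small bidders' contribution to OPT is at most $2^{14}\omega cR^{1/c}PQ$ times the welfare from step 2.

*Welfare of large bidders.* The optimum has at most $4cD$ large winners. Suppose one of them receives $n_s$ RBs in sub-band $s$. Give it a fraction $n_s/B_s$ of each extra-pool RB in that sub-band. These fractions are at most 1, sum to at most $r_i$, and retain at least $1/(2\omega)$ of its value. Its score is at least the value of this fractional set.

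The large bidders' contribution to OPT is thus at most $8cD\omega$ times the welfare from step 3. Substituting $\omega=O(Pc)$, $P=2h$ and $D\le Q=O(\log^{(h)}N+h\log(2h))$ completes the proof. ∎

**Corollary 1.** The guarantees in the table of Sec. I hold.

*Proof:* Take $c=1$. Fixed $h$ gives the three middle rows, for all sufficiently large $N$. For the first row take $h=1$, so that $D=O(\log\log N)$ and every bidder is small. For the last row take the largest $h$ with $\log^{(h+1)}N\ge2$. Then $\log^{(h)}N<16$ and $2h+1\le2\log^*N$, so $\alpha=O(Rh^3\log(2h))$. ∎

For $R\ge2$, taking $c=\lceil\log R\rceil$ replaces the factor $R$ by $O(\log^2R)$. This requires demands of at least $c$ and sub-bands of at least $2hc+1$ RBs.

## VI. Conclusion

With public demands of at most $N/3$, a fixed rate table and padding, a HetNet auction can do without both honest CQI reports and randomization. Three RBs per sub-band give a logarithmic approximation. Each further pair applies another logarithm, and $2\log^*N$ RBs give a factor polynomial in $\log^*N$.

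The guarantees are asymptotic. Their constants are large, and we make no claim about performance at present LTE cell sizes. We have not determined whether a constant factor is possible, or whether comparable bounds hold without padding or with one RB per sub-band.

## Appendix A: Proof of Theorem 2

We first bound the claims in a single pool.

**Lemma 4.** In each pool:

(a) the claims are disjoint and have total weight at most $2Z$;

(b) the claims of weight at least $\varepsilon\sigma_iZ/2$, where $i$ is the claimant, have total size at most $(4+\log(8PQ))/D$;

(c) the claims of weight less than $\varepsilon\sigma_iZ$ have total weight at most $2\varepsilon Z/D$.

*Proof:* List the nonempty claims of the pool in processing order. Let $z_j$ and $s_j$ be the weight and size of the $j$-th, and put $W_j=z_1+\dots+z_j$. The claimants are distinct, and each claim blocks the later ones by Lemma 1(c). Hence the claims are disjoint, and Algorithm 1 ensures $z_j\ge Ds_jW_{j-1}$. Since $Ds_j\le1$,

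$$W_j\ge(1+Ds_j)W_{j-1}\ge2^{Ds_j}W_{j-1}.\tag{7}$$

(a) Take the longest suffix of total size at most 1. It is a feasible solution of (2), so its weight is at most $Z$. If it is not the whole list, its size exceeds $1-1/D\ge1/D$. By (7), it then holds at least half of the total weight.

(b) If the specified claims have total size below $1/D$, we are done. Otherwise, stop at the first point where their cumulative size reaches $1/D$. That size is at most $2/D$, and the weight so far is at least $\varepsilon Z/(2D)$. If the rest of the list has size $s$, then (7) and (a) give

$$2^{Ds}\,\varepsilon Z/(2D)\le2Z.$$

Thus $s\le\log(4D/\varepsilon)/D=(2+\log(8PQ))/D$.

(c) Let $j$ be the last such claim, if there is one. Then $Ds_jW_{j-1}\le z_j<\varepsilon s_jZ$. Both $W_{j-1}$ and $z_j$ are therefore at most $\varepsilon Z/D$. ∎

*Proof of Theorem 2:* Every delivered ticket comes from a claim in the corresponding pool. By Lemma 4(a), no copy is assigned twice.

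An optimal order has no part of negative utility. Every winner $i$ therefore has a claim of weight at least $\tau_i(t)\ge\varepsilon\sigma_iZ_i$. By (3), all winners but at most one have a claim counted in Lemma 4(b). By (4) and (5), the total size of the winners is at most

$$\frac{P(4+\log(8PQ))}{D}+\frac1{4D}\le\frac13.\qquad∎$$

## Appendix B: Proof of Theorem 3

Let $H_i$ be the largest weight of a claim of bidder $i$, and put $Y=\sum_iH_i$. Note that $X_i(t)\le Y$ for all $i$ and $t$. We first show that the claims have enough weight, and then that enough of this weight is bought.

**Lemma 5.** $Z\le QY$.

*Proof:* Let $\pi_e$ be the largest $2^t$ over the claims containing ticket $e$, or zero if there are none. The live levels of bidder $i$ are distinct integers no greater than $\log w_i$. Therefore

$$\sum_e\pi_e\le\sum_i\sum_t2^t|C_i(t)|\le2Y.$$

Let $(x,y)$ be optimal for (2). If $e\notin F_i(\ell_i)$, then $e$ is claimed at level $\ell_i$ or above, so $w_i\le\Lambda\pi_e$. Since $\sum_iy_{ie}\le1$, these pairs $(i,e)$ contribute at most $2\Lambda Y$ to $Z$.

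For the other pairs, put $q_i=\min\{k_i,|A_i\cap F_i(\ell_i)|\}$. The constraints of (2) give $\sum_{e\in A_i\cap F_i(\ell_i)}y_{ie}\le x_iq_i$. If $(i,\ell_i)$ passed the test in Algorithm 1, then $w_iq_i\le H_i$. Otherwise $w_iq_i<D\sigma_iY$. These pairs contribute at most

$$\sum_ix_i(H_i+D\sigma_iY)\le(1+D)Y.$$

Adding the two contributions proves the lemma. ∎

*Proof of Theorem 3:* Let $n_i$ be the number of tickets that bidder $i$ receives, and put $V=\sum_iw_in_i$. By Lemma 2, it suffices to show $V\ge Z/(64PQ)$.

Call $i$ *strong* if $H_i\ge\varepsilon\sigma_iZ$. By Lemmas 4(c) and 5, the other bidders contribute at most $2P\varepsilon Z/D=Z/(4Q)\le Y/4$ to $Y$.

Fix a strong bidder $i$, and let $C=C_i(t)$ be its heaviest claim. We have

$$0<\tau_i(t)\le H_i,\qquad \tau_i(t)\le D\sigma_iY,\qquad p_i(t)\le w_i.\tag{8}$$

The first bound follows from the claim test, Lemma 1(b) and $Z_i\le Z$. The second uses $X_i(t)\le Y$ and $\varepsilon Z\le\varepsilon QY\le DY$. For the third, $2^t\le w_i$ because $t$ is live, and (5) gives

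$$\varepsilon Z_i/N\le\varepsilon\sigma_iZ/k_i\le H_i/k_i\le w_i.$$

Suppose that $w_i(|C|-n_i)\ge\tau_i(t)$. Add to the bidder's order, at level $t$, a further $|C|-n_i$ tickets of $C$ that it does not already hold. The new order is covered and has $|C|\le k_i$ tickets. By (6) and (8), its utility is no smaller. This contradicts the tie-breaking in Algorithm 2. Hence

$$H_i<w_in_i+\tau_i(t).\tag{9}$$

Since $H_i\ge\tau_i(t)$, we get $n_i\ge1$. Each part bought has nonnegative utility, so

$$w_in_i\ge\varepsilon\sigma_iZ_i.\tag{10}$$

Let $S$ be the total size of the strong bidders. Summing (9) over them and using (8) gives $3Y/4\le V+DSY$.

*Case 1: $S\le1/(2D)$.* Then $V\ge Y/4\ge Z/(4Q)$.

*Case 2: $S>1/(2D)$.* By (3) and (5), the strong bidders with $Z_i\ge Z/2$ have total size at least $1/(4D)$. Summing (10) over them gives $V\ge\varepsilon Z/(8D)=Z/(64PQ)$. ∎
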